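# The Possible Hierarchies of Identification Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many identification criteria in Inductive Inference arise from identification in the limit by a demand on the intermediate hypotheses which a finite automaton can check. We determine the hierarchies such criteria can form: a relation on the natural numbers is the inclusion order of a recursive sequence of these criteria if and only if it is a $\Sigma_4$ preorder. In particular, comparing two criteria is $\Sigma_4$-complete, and every countable partial order occurs. In uniform learning with an acceptable hypothesis space, singleton classes always reproduce the classical hierarchy. With freely chosen hypothesis spaces, every $\Sigma_4$ preorder occurs as a hierarchy on finite classes which collapses to a single point as soon as the size of the classes is bounded.

# Contents

1. Introduction
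2. Preliminaries
3. Uniform Learning
4. Inference Criteria for a Given Preorder
5. Comparison of the Criteria: Special Hypothesis Spaces
6. Comparison of the Criteria: General Hypothesis Spaces
7. Summary

# 1 Introduction

In Gold's model [Go67], a strategy reads the values of a recursive function and has to converge to a program for it. Further criteria are obtained by restricting the intermediate hypotheses. The restrictions usually concern

- the mind changes of the strategy,
- the agreement of a hypothesis with the data read so far,
- the function computed by a hypothesis, for example its totality or correctness.

Much of the theory consists of arranging the resulting criteria in hierarchies, see for example [CS83] and [JB81].

Zilles [Zi01] carries out this comparison for uniform learning, where one strategy has to identify many classes, each given by a description. She finds that much of the classical hierarchy survives even if all described classes are finite. For fixed hypothesis spaces, many of her separations need only one function per class. For freely chosen hypothesis spaces, each needs only a bounded number of functions. She asks what the smallest witnesses of a separation look like. Each of her main separations has its own diagonal construction.

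Three general questions lie behind this work. Which hierarchies can occur at all? Is there a method which settles every comparison? And how large must the classes witnessing a separation be?

We answer these questions for *regular* criteria, whose additional demand is checked by a finite automaton. They include learning with bounded mind changes and learning with consistent, conform, total or convergently incorrect hypotheses. The main result, Theorem 7, says that **the hierarchies formed by recursive sequences of regular criteria are exactly the $\Sigma_4$ preorders**. Thus reflexivity, transitivity and a count of quantifiers are the only laws these hierarchies obey. No sound formal system proves all valid inclusions, and none proves all valid separations.

The size of the witnesses depends on the hypothesis spaces. For an acceptable numbering, one function per class always suffices (Theorem 1). For freely chosen hypothesis spaces, an arbitrary $\Sigma_4$ hierarchy can be fully visible on finite classes and invisible on classes of every bounded size (Theorems 5 and 6).

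The closest earlier results concern particular families of criteria. Inclusion between teams of finite learners is decidable [AAFS01]. The probability hierarchy of Popperian finite learning is decidable and has order type $\varepsilon_0$ [Am96]. Inclusion problems in parallel learning are treated by games in [KS94]. Topological and computational reasons for separations are distinguished in [Ku94] and [CK16], and [Zi04] continues the study of uniform separations. Beros [Be14] locates learnability in the arithmetical hierarchy, with the criterion fixed and the class as input. In the present paper the criteria are the input. Complete arithmetical preorders are studied in [IMNN14].

Two techniques are borrowed. Descriptions which refer to their own learner are used in [Ja79] and throughout [Zi01]. The check of a counter machine by weights in Lemma 2 follows the idea of the proof in [ABK11] of Krob's theorem [Kr94] on weighted automata.

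# 2 Preliminaries

## 2.1 Notation

For recursion theory we refer to [Ro87]. By $\mathcal P$ and $\mathcal R$ we denote the partial-recursive and the total recursive functions. A superscript gives the number of arguments. A *hypothesis space* is a numbering $\psi\in\mathcal P^2$. We fix an acceptable numbering $\tau$ and write $W_i$ for the domain of $\tau_i$. Angle brackets denote Cantor's coding of tuples.

Functions are identified with their sequences of values, and finite sequences with their codes. We put $f[t]=(f(0),\dots,f(t))$. As in [Zi01], a *strategy* is a partial-recursive function on finite sequences. Its values are indices or the sign "?". For $S\in\mathcal P^2$ we write $S_e$ for $\lambda\sigma.S(e,\sigma)$.

## 2.2 Regular Inference Criteria

**Definition 1** *Let $S$ be a strategy, $\psi\in\mathcal P^2$ and $f\in\mathcal R$. Suppose that $h_t:=S(f[t])$ is defined for all $t$ and converges to a $\psi$-number of $f$. Let $t_0$ be the least time from which $h_t$ is constant. The* record *of $S$ on $f$ is the word with one letter for each $t\le t_0$, stating which of the following hold:*

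1. *$h_t={?}$;*
2. *there is a* mind change *at $t$, i.e. $t>0$ and ${?}\ne h_{t-1}\ne h_t$;*
3. *$h_t$ is* correct*, i.e. $\psi_{h_t}=f$;*
4. *$h_t$ is* total*, i.e. $\psi_{h_t}\in\mathcal R$;*
5. *$h_t$ is* almost correct*, i.e. $\psi_{h_t}$ is total and differs from $f$ at finitely many arguments;*
6. *$h_t$ is* consistent*, i.e. $f[t]\subseteq\psi_{h_t}$;*
7. *$h_t$ is* conform*, i.e. no defined value of $\psi_{h_t}$ contradicts $f[t]$;*
8. *$\psi_{h_t}\subseteq f$.*

*Statements 3 to 8 count as false if $h_t={?}$.*

**Definition 2** *A* regular criterion *$I$ is given by a finite automaton reading records. A strategy $I$-identifies $f$ with respect to $\psi$ if its record on $f$ exists and is accepted. It $I$-identifies a class if it $I$-identifies every member. We also write $I$ for the collection of all classes which some strategy $I$-identifies with respect to some $\psi$.*

The criteria EX, $\mathrm{EX}_m$, CONS, CONF, TOTAL and CEX of [Zi01] are regular, and so is every conjunction of their demands. An injective translation of $\psi$-numbers into $\tau$-numbers preserves records. Hence every class in $I$ is $I$-identifiable with respect to $\tau$.

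**Proposition 1** *Whether $S$ $I$-identifies $\tau_i$ with respect to $\psi$ is decidable relative to $\emptyset''$, uniformly in $i$ and in indices of $I$, $S$ and $\psi$.*

*Proof.* The oracle decides whether $\tau_i$ is total, whether $S$ is defined on all its initial segments, and whether the outputs converge. If so, it finds $t_0$. Each statement of Definition 1 is then a Boolean combination of $\Pi_2$ conditions. So the oracle can test the final hypothesis and compute the record. □

# 3 Uniform Learning

## 3.1 Definitions

We use the model of [Zi01]. Let $(\varphi^b)_{b\in\mathbb N}$ be an acceptable numbering of $\mathcal P^2$. The number $b$ *describes* the recursive core
$$\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R .$$
Let $J^*$ be the collection of finite classes, and $J^k$ that of nonempty classes with at most $k$ members.

**Definition 3** *Let $J$ be a collection of classes, and let $B\subseteq\mathbb N$ satisfy $\mathcal R_b\in J$ for all $b\in B$. We write $B\in\mathrm{suit}(J,I)$ if there is an $S\in\mathcal P^2$ such that, for every $b\in B$, the strategy $S_b$ $I$-identifies $\mathcal R_b$ with respect to some hypothesis space. This space may depend on $b$ in any way. If $\tau$ can be used for all $b\in B$, we write $B\in\mathrm{suit}_\tau(J,I)$.*

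## 3.2 Basic Results

The following proposition provides all the descriptions we need.

**Proposition 2** *For every $\Sigma_3$ set $X\subseteq\mathbb N^2$ there is a $b$ with $\mathcal R_b=\{\tau_i\mid (b,i)\in X\}\cap\mathcal R$.*

*Proof.* Choose a recursive $d$ such that $(b,i)\in X$ iff $W_{d(b,i,j)}$ is infinite for some $j$. Let $\eta^b_{\langle i,j\rangle}(t)=\tau_i(t)$ if $W_{d(b,i,j)}$ has more than $t$ elements, and leave this value undefined otherwise. The recursion theorem gives a $b$ with $\varphi^b=\eta^b$. □

Next we show that every inclusion between regular criteria holds effectively.

**Proposition 3** *Let $I\subseteq I'$ be regular criteria and $S\in\mathcal P^2$. There is a $T\in\mathcal P^2$ such that, with respect to $\tau$, each $T_e$ $I'$-identifies every function which $S_e$ $I$-identifies.*

*Proof.* For $p\in\mathcal P$ let $p^e$ result from replacing $p(0)$ by $\langle e,p(0)\rangle$. Let $U$ consist of all $f^e$ such that $S_e$ $I$-identifies $f$. A strategy can decode $e$ and $f$, run $S_e$, and replace each conjectured function $p$ by $p^e$. If indices are translated injectively, the record is unchanged. Hence $U\in I$, and some $T'$ $I'$-identifies $U$ with respect to $\tau$.

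On $f$, let $T_e$ run $T'$ on $f^e$. It alters each conjectured $p$ at the argument 0 only. The value $\langle e,f(0)\rangle$ becomes $f(0)$, any other value becomes $f(0)+1$, and an undefined value stays undefined. With an injective translation this again preserves the record. □

**Theorem 1** *For regular criteria $I$ and $I'$ the following are equivalent:*

1. *$I\subseteq I'$;*
2. *$\mathrm{suit}_\tau(J,I)\subseteq\mathrm{suit}_\tau(J,I')$ for every $J$;*
3. *$\mathrm{suit}_\tau(J^1,I)\subseteq\mathrm{suit}_\tau(J^1,I')$.*

*Proof.* By Proposition 3, statement 1 implies 2, and 2 clearly implies 3. Assume 3. Let $U$ be the class of all functions which a given strategy $I$-identifies with respect to $\tau$. The set $B$ of all descriptions of singleton subclasses of $U$ belongs to $\mathrm{suit}_\tau(J^1,I)$. Let $T$ witness $B\in\mathrm{suit}_\tau(J^1,I')$.

Let $(b,i)\in X$ iff $i$ is the least number such that $\tau_i\in U$ and $T_b$ does not $I'$-identify $\tau_i$. By Proposition 1, $X$ is a $\Sigma_3$ set. Take $b$ from Proposition 2. If such an $i$ existed for this $b$, then $b\in B$ and $T$ would fail on $b$. Hence $T_b$ identifies all of $U$. □

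For $\mathrm{suit}_\tau$ and all regular criteria, this confirms the expectation about singleton cores expressed in Section 4.6 of [Zi01].

**Theorem 2** *The relation $I\subseteq I'$ between regular criteria is $\Sigma_4$.*

*Proof.* Let $(S_e)$ enumerate all strategies. By Proposition 3, $I\subseteq I'$ holds iff there is an index of some $T\in\mathcal P^2$ such that for all $e$ and $i$: if $S_e$ $I$-identifies $\tau_i$, then $T_e$ $I'$-identifies $\tau_i$, both with respect to $\tau$. The condition after the colon is $\Delta_3$ by Proposition 1. □

# 4 Inference Criteria for a Given Preorder

Throughout Sections 4 to 6, $\preceq$ is a fixed reflexive and transitive $\Sigma_4$ relation on $\mathbb N$. We express $\preceq$ first by a problem of choosing bits, then by weighted words, and finally by regular criteria.

## 4.1 Refutations

The set of indices of finite sets is $\Sigma_2$-complete. So there is a recursive $c$ such that
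$$m\preceq n\iff\exists i\,\forall j\ [\,W_{c(\langle m,n,i\rangle,j)}\text{ is finite}\,].$$
Call $\ell=\langle m,n,i\rangle$ an *edge* from $m$ to $n$. It is *sound* if $W_{c(\ell,j)}$ is finite for all $j$. Thus $m\preceq n$ iff there is a sound edge from $m$ to $n$.

Let each $x\in\mathbb N$ code a triple $(n_x,e_x,E_x)$, where $E_x$ is a finite set of pairs $(\ell,j)$. Such a pair is an *objection* to the edge $\ell$. Let $Z_x$ be the set of numbers from which $n_x$ can be reached along edges $\ell\le e_x$ to which $E_x$ contains no objection. This set is finite, contains $n_x$, and can be computed from $x$.

Call $x$ *confirmed* if $\tau_{e_x}$ is total and $W_{c(\ell,j)}$ is infinite for all $(\ell,j)\in E_x$.

Let $p_0,p_1,\dots$ be the odd primes, and put $\gamma(x,y)=\min\{1,\tau_{e_x}(\langle x,y\rangle)\}$. Define $F\in\mathcal P^2$ by
$$F(x,y)=2^{\gamma(x,y)}\prod_{n\in Z_x}p_n ,$$
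provided that $\tau_{e_x}$ is defined on all arguments up to $\langle x,y\rangle$ and each $W_{c(\ell,j)}$ with $(\ell,j)\in E_x$ has at least $y$ elements. Otherwise $F(x,y)$ is undefined. So $F(x,\cdot)$ is total if $x$ is confirmed, and has finite domain otherwise.

We say that $(x,y)$ *refutes the bit $\beta$ for $n$* if $F(x,y)$ is defined, $\gamma(x,y)=\beta$ and $n\in Z_x$.

Given $m$, $n$ and a recursive $g:\mathbb N^4\to\{0,1\}$, consider a tuple $(x,y,\beta,s)$ with $\beta\in\{0,1\}$, and put $\beta'=g(x,y,\beta,s)$. The tuple is a *mistake* if

- $(x,y)$ refutes $\beta'$ for $n$, and
- $\beta'\ne\beta$ or $m\notin Z_x$.

The set of mistakes is recursively enumerable.

**Lemma 1**

1. *If $m\preceq n$, then there is a recursive $g$ such that, for each $x$, the last components of the mistakes $(x,y,\beta,s)$ are bounded.*
2. *If $m\not\preceq n$ and $A:\mathbb N^2\to\{0,1\}$ is recursive, then there is an $x$ with $m\notin Z_x$ such that, for all $y$, the pair $(x,y)$ refutes $A(x,y)$ for $n$.*

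*Proof. ad 1.* Fix a sound edge $\ell$ from $m$ to $n$. The finite set $\{e<\ell\mid\tau_e\in\mathcal R\}$ is built into $g$. The value $g(x,y,\beta,s)$ is given by the first case which applies.

*Case (i).* $e_x<\ell$ and $\tau_{e_x}$ is total. Return $1-\gamma(x,y)$. No mistake arises.

*Case (ii).* $n\notin Z_x$ or $m\in Z_x$. Return $\beta$. No mistake arises.

*Case (iii).* Otherwise return $1-\gamma(x,y)$ if $F(x,y)$ converges within $s$ steps, and 0 if it does not.

In Case (iii), $x$ is not confirmed. If it were, then $\tau_{e_x}$ would be total, so $\ell\le e_x$, and $E_x$ would contain no objection to the sound edge $\ell$. Then $n\in Z_x$ would imply $m\in Z_x$, and Case (ii) would apply. So $F(x,\cdot)$ has finite domain, and no mistake occurs once $s$ exceeds all its running times.

*ad 2.* Choose $e$ with $\tau_e(\langle x,y\rangle)=A(x,y)$ for all $x,y$. For each unsound edge $\ell\le e$, put into $E$ one pair $(\ell,j)$ with $W_{c(\ell,j)}$ infinite. Let $x$ code $(n,e,E)$. Then $x$ is confirmed and $\gamma(x,y)=A(x,y)$ for all $y$. All edges used for $Z_x$ are sound. Hence every member of $Z_x$ is $\preceq n$, and so $m\notin Z_x$. □

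## 4.2 Weighted Words

Fix a deterministic counter machine computing $F$ (cf. [Mi67]). It starts with $x$ and $y$ in its first two counters and zero in the others, and it leaves its result in the first counter. Each step changes each counter by $-1$, $0$ or $1$. The step is determined by the state and by which counters are zero.

A configuration is written as a sequence of *fields* $0^u1$, one for each counter in order and a last one for the state. The *transcript* of a halting computation is the concatenation of its configurations. It begins with $0^x10^y1$. A word $w\in\{0,1\}^*$ *refutes $\beta$ for $n$* if it is the transcript for a pair $(x,y)$ which does so.

A *weighting* of $w$ gives each letter a weight 0, 1 or 2. Its *total* is the sum of the weights. We regard weightings as words over $\{0,1\}\times\{0,1,2\}$.

**Lemma 2** *From $n$ and $\beta$ one can compute a regular set $K_{n,\beta}$ of weightings with the following properties.*

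1. *The zero weighting of every word belongs to $K_{n,\beta}$.*
2. *A word $w$ has a weighting in $K_{n,\beta}$ of total at least $|w|$ iff $w$ does not refute $\beta$ for $n$.*
3. *If $w$ refutes $\beta$ for both $m$ and $n$, then $K_{m,\beta}$ and $K_{n,\beta}$ contain the same weightings of $w$.*

*Proof.* Let $L_{n,\beta}$ consist of the sequences of configurations such that

- the first configuration is an initial one,
- each further state is the one prescribed by the preceding configuration,
- the last configuration is halting, and its first counter is divisible by $p_n$ and is even iff $\beta=1$.

This language is regular. A word refutes $\beta$ for $n$ iff it belongs to $L_{n,\beta}$ and all its counters are updated correctly.

Let $K_{n,\beta}$ contain all zero weightings, the constant weighting 1 of each $w\notin L_{n,\beta}$, and the following weightings of each $w\in L_{n,\beta}$. Select a sign $\varepsilon=\pm1$ and the two fields $0^u1$ and $0^{u'}1$ of one counter in consecutive configurations. Let $\delta$ be the change prescribed for this counter. Give weight $1-\varepsilon$ to each zero of the first field and $1+\varepsilon$ to each zero of the second. Give the two closing letters the weights $0$ and $1-\varepsilon\delta$, and all other letters weight 1.

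A nondeterministic finite automaton recognizes these weightings. Their total is
$$|w|+\varepsilon(u'-u-\delta)-1 .$$
This is at least $|w|$ for some $\varepsilon$ iff $u'\ne u+\delta$. The three properties follow. □

## 4.3 The Criteria $I_n$

Time is divided into *blocks* of 13 steps. Time $13r+i$, where $0\le i\le12$, is *position* $i$ of block $r$. The positions have the following roles.

| Position | Role |
|---|---|
| 0, 1, 2, 3 | a mind change *writes* the letter $\triangleright$, $0$, $1$, $\triangleleft$, respectively |
| 4 | the current hypothesis is the *guess* of the block |
| 5, 6 | the current hypotheses are the two *spares* of the block |
| 7 | a mind change signals a bit |
| 8 | the current hypothesis is the *probe* of the block |
| 9, 10, 11, 12 | the *exit positions* of $\triangleright$, $0$, $1$, $\triangleleft$, respectively |

**Definition 4** *A record is* well-formed *if the following conditions hold.*

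1. *The sign "?" fills an initial run of complete blocks, possibly empty, and occurs nowhere else. The remaining blocks are* working *blocks. A working block is* free *if all its mind changes are at positions 4 to 8.*
2. *Either all working blocks are free, or a nonempty initial run of free blocks is followed by a* challenge*. This is a run of blocks which write exactly one letter each and spell $\triangleright w$ or $\triangleright w\triangleleft$, with $w\in\{0,1\}^*$. In the second case the challenge is* complete*.*
3. *A challenge contains exactly one mind change at positions 9 to 12, called the* exit*. It lies in the last block, at the exit position of the letter of that block.*
4. *No mind change follows the exit, except that one* late change *is allowed after a complete challenge.*
5. *At positions 9 to 12 of working blocks, the current hypothesis is consistent as long as no exit has been made.*

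If there is a challenge, "free block" will always refer to the blocks preceding it. For a complete challenge we use the following terms.

- The *reserve* consists of the guesses and spares of the free blocks.
- The *shield* is the probe of the last free block.
- The *anchor* is the guess of the $\triangleright$-block.
- The *weight* of a block is the number of its positions 5 and 6 at which the current hypothesis is consistent. This defines a weighting of $w$.
- The *mode* is the weight of the $\triangleleft$-block.
- The *answer* is 1 if $w$ contains a second 1 and the block of that letter has a mind change at position 7. Otherwise it is 0.

**Definition 5** *The criterion $I_n$ accepts a record iff it is well-formed and, if it contains a complete challenge $\triangleright w\triangleleft$ with answer $\beta$, meets the following demands.*

- **(D1)** *Some guess of a free block or of a block of $w$ is almost correct.*
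- **(D2)** *If there is a late change, then the anchor is correct and the mode is not 0.*
- **(D3)** *In mode 1, the weighting of $w$ belongs to $K_{n,\beta}$. In mode 2, weight 2 occurs in $w$ only in the initial run of zeros.*
- **(D4)** *If the mode is not 0 and the shield is total, then some consistent spare of a block of $w$ is almost correct, or the mode is 1 and some member of the reserve is almost correct.*

These conditions can be written in monadic second-order logic over the record, effectively in $n$. By Büchi's theorem [Bü60], an automaton for $I_n$ can be computed from $n$.

Moreover $\mathrm{EX}_0\subseteq I_n\subseteq\mathrm{EX}$, since a single correct hypothesis can be postponed to the beginning of a block. In particular, every finite class belongs to $I_n$.

The idea is as follows. A suitable class forces a strategy to spell a given word $w$ and then presents about $|w|$ functions, each of which needs its own spare. By (D3) and Lemma 2, enough spares are available iff $w$ does not refute the answer. Mode 2 excuses the strategy when $x$ is large. A non-total shield also excuses it, but a converging strategy can use this excuse only for finitely many starting times. These two exceptions correspond to the quantifiers in Lemma 1.1.

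# 5 Comparison of the Criteria: Special Hypothesis Spaces

Theorems 3 and 4 are stated for arbitrary hypothesis spaces, so that they can be used again in Section 6.

## 5.1 The Inclusions

**Theorem 3** *Let $m\preceq n$. From a strategy $S$ one can compute a strategy $T$ with the following property. For every $\psi$ there is a $\psi'$ such that $T$ $I_n$-identifies with respect to $\psi'$ every function which $S$ $I_m$-identifies with respect to $\psi$.*

*Proof.* Take $g$ from Lemma 1.1.

*Construction of $T$ and $\psi'$.* On input $\sigma$, the strategy $T$ first computes $S$ on all initial segments of $\sigma$. It returns "?" as long as $S$ does. Afterwards it either repeats its previous output or *issues* a function $p$. Issuing means that $T$ returns the code of $\sigma$ and that $\psi'_\sigma=p$. So every issue except the first is a mind change.

Whether $T$ issues will depend only on the outputs of $S$. The function $p$ will be computable uniformly from $\sigma$ and $\psi$. All functions $\psi'_\sigma$ left unspecified are empty. To *copy* means to issue $\psi_{S(\sigma)}$. When $S$ produces its first hypothesis, $T$ issues the empty function.

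*Free blocks.* At positions 4 to 6 of a free block $r$, the strategy $T$ copies whenever the current index of $S$ has not occurred at such a position before. Let $q$ be the number of indices copied so far. At position 8, $T$ *renews* if

- it has copied in this block, or
- the probe of $S$ differs from its probe in the previous block, or
- the search started at the last renewal succeeds within $r$ steps.

To renew, $T$ starts a search for a mistake $(x,y,\beta,s)$ with $x<q$ and $s>r$. It issues the probe of $S$, restricted to the arguments below $13r'$. Here $r'$ is the least number greater than $r$ such that this search succeeds within $r'$ steps. If the search never succeeds, there is no restriction. Whether a given argument is below $13r'$ is decidable.

*Challenges.* Suppose $S$ starts a challenge in block $s$. Then $T$ copies whenever $S$ writes a letter, exits or makes a late change. It also copies at positions 4 and 8 of every block of the challenge. At positions 5 and 6 it issues the spares defined below.

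Suppose the word begins with $\triangleright0^x10^y1$. At position 7 of the block of the second 1, the answer $\beta$ of $S$ is known. There $T$ issues the empty function iff $g(x,y,\beta,s)=1$. It makes no other issues. Let $\beta'$ denote the answer of $T$.

*Spares.* A spare issued on input $\sigma$ first runs $S$ on longer and longer initial segments of the function computed by the anchor. It looks for the shortest such segment $\rho$ at whose end $S$ writes $\triangleleft$. The spare stays empty unless $\rho$ is found, $\rho$ is comparable with $\sigma$, and the letters written along $\rho$ spell a word $\triangleright w\triangleleft$ in consecutive blocks.

If these tests succeed, $\rho$ determines $w$, $\beta$, $\beta'$, $q$ and the guesses of the blocks of $w$. If $w$ is a transcript, it also determines $x$ and $y$. The spare then follows the first applicable plan below. The conditions of the plans are decidable.

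*Plan (i): $w$ does not refute $\beta'$ for $n$.* Use mode 1 and the first weighting of $w$ in $K_{n,\beta'}$ of total at least $|w|$. Distribute the $|w|$ guesses of the blocks of $w$.

*Plan (ii): $x\ge q$.* Use mode 2, with weight 2 on the $x$ initial zeros of $w$ and weight 1 on its other letters. Distribute the guesses of the free blocks and of the blocks of $w$. There are at most $q+|w|\le x+|w|$ different ones.

*Plan (iii): $\beta'=\beta$ and $m\in Z_x$.* Every spare computes the same function as the corresponding spare of $S$.

*Plan (iv): otherwise.* Use mode 1 and the zero weighting.

In Plans (i), (ii) and (iv), a block which is to have weight $j$ gets $j$ *active* spares, namely the first $j$. Its other spares stay empty. To distribute guesses means to assign them, in order, to different active spares in the blocks of $w$. An active spare issued on $\sigma$ agrees with $\sigma$. Beyond $\sigma$ it computes the guess assigned to it, if there is one.

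*End Construction.*

Suppose that $S$ $I_m$-identifies $f$. We prove:

1. The record of $T$ on $f$ exists and is well-formed.
2. If it contains a complete challenge, then (D1) to (D4) hold.

*ad 1.* Outside positions 4 to 8, $T$ and $S$ change their minds at the same times. They also do so after an exit.

At positions 9 to 12 before an exit, $T$ holds the probe of $S$, possibly restricted to the arguments below some $13r'$. A restricted probe is replaced by position 8 of block $r'$ at the latest. So $T$ inherits the required consistency from $S$.

If there is a challenge, the last hypothesis of $T$ is a copy of the last hypothesis of $S$, and hence correct.

If all working blocks are free, then $q$ and the probe of $S$ eventually stay constant. By Lemma 1.1, for large $r$ there is no mistake with $x<q$ and $s>r$. Thus $T$ renews only finitely often. Its last search never succeeds, since success would cause another renewal. So $T$ converges to an unrestricted copy of the final probe of $S$, which is $f$.

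*ad 2.* Demand (D1) needs a guess of $T$, whereas an index of $S$ may first occur as a spare and only later as a guess. We therefore read the copying rule for free blocks separately for each of the positions 4, 5 and 6: $T$ copies when the index is new at that position, and $q$ counts all these copies. The argument for 1 is unaffected. Now every guess of $S$ has a copy among the guesses of $T$ in a block of the same kind, so (D1) holds. Likewise the reserve of $T$ contains a copy of each member of the reserve of $S$.

All spares of the challenge use the same anchor, and hence the same $\rho$.

*Case (a). $\rho$ does not exist or is not an initial segment of $f$.* Let $\sigma\subset f$ be an input at which a spare of the $\triangleleft$-block is issued. Then $S$ has already written $\triangleleft$ on $\sigma$. If $\rho$ were comparable with $\sigma$, its minimality would give $\rho\subseteq\sigma$. So both spares of this block are empty, and the mode is 0.

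The anchor is not correct, for otherwise $\rho$ would exist and be an initial segment of $f$. By (D2) for $S$ there is no late change. So (D2) to (D4) hold for $T$.

*Case (b). $\rho\subset f$.* Then all spares follow the same plan. If there is a late change, the anchor is correct. In Plans (i), (ii) and (iv) the mode is not 0 and the weighting is permitted, so (D2) and (D3) hold.

In Plans (i) and (ii), consider the almost correct guess given by (D1). Either it has been assigned to an active spare, which is then consistent and almost correct, or the mode is 1 and the guess belongs to the reserve. This gives (D4).

In Plan (iii), $w$ refutes $\beta$ for both $m$ and $n$. The spares, the weights and the mode of $T$ are those of $S$. So (D2) carries over, and (D3) carries over by Lemma 2.3. If the shield of $T$ is total, then so is that of $S$. Hence (D4) carries over as well.

In Plan (iv), $(x,y,\beta,s)$ is a mistake with $x<q$. The last renewal took place in a block $r<s$, with the same value of $q$. So its search succeeds, and the shield of $T$ has finite domain. Thus (D4) demands nothing. □

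## 5.2 The Separations

The next lemma shows how a class forces a strategy to write a letter.

**Lemma 3** *Let $t$ be a time at the exit position of a letter $\alpha$. Suppose $T$ $I_n$-identifies three functions which agree below $t$ and have pairwise different values at $t$. If $T$ has produced a hypothesis before $t$ on these functions, then the block of $t$ belongs to a challenge and writes $\alpha$.*

*Proof.* Suppose $T$ has exited before $t$. The hypothesis of the exit is correct for at most one of the three functions. By (D2), a late change is allowed for at most one, since they share the anchor. This leaves one function unidentified. So there is no exit before $t$.

On a function where $T$ does not exit at $t$, it keeps its previous hypothesis, which must be consistent at $t$. This is possible for at most one of the three functions. So $T$ exits at $t$ on one of them, and the claim follows from Definition 4. □

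**Theorem 4** *For every $m$ there is a uniformly recursive class $U_m\in I_m$ with the following property. If $m\not\preceq n$, then for every strategy $T$ there is a finite subclass of $U_m$ which $T$ does not $I_n$-identify with respect to any hypothesis space.*

*Proof. Construction of $U_m$.* For each $x$ with $m\notin Z_x$, put $z_x=x0^\infty$ into $U_m$. For each $y$ add the following finite set of functions, called the *branch* $(x,y)$.

Let $s=x+y+1$, and let $u$ be $z_x$ with the value at $13s$ changed to 1. If $F(x,y)$ is defined, let $w$ be its transcript and assign the letters of $\triangleright w\triangleleft$ to the blocks $s,s+1,\dots$. Otherwise assign only the letters of $\triangleright0^x10^y1$.

- For each assigned letter other than $\triangleleft$, let $t$ be its exit position in its block. Add the three *side functions* $u[t-1]\,i\,0^\infty$, for $i=1,2,3$.
- If $F(x,y)$ is defined, let $t$ be position 12 of the $\triangleleft$-block, and let $N=x+1+|w|$. Let $a_1,\dots,a_N$ be the numbers $0,\dots,x$, followed by the *fresh* numbers $x+1+\langle y,j\rangle$ for $1\le j\le|w|$. Add the functions
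$$v_i=u[t-1]\;i\;a_i^\infty\qquad(1\le i\le N).$$
Also add $v_0$, which is $v_1$ with the value at $t+1$ changed to 1.

Indices for all these functions can be enumerated, so $U_m$ is uniformly recursive. For fixed $x$, different branches have different fresh numbers.

*End Construction.*

*Proof of "$U_m\in I_m$".* We use the numbering $\tau$, with padding to produce mind changes. The strategy reads $x=f(0)$ and conjectures $z_x$. At position 4 of each block $j\le x$ it conjectures $j^\infty$ for one step.

If it reads a 1 at a time $13s$ with $s>x$, it computes $y$ and starts to write the assigned letters. If it passes the block of the second 1 without having exited, it waits for $F(x,y)$ to converge. On members of $U_m$ this wait ends. Within the challenge it uses the following hypotheses.

- Every probe is $u$.
- The anchor waits for $F(x,y)$ and then computes $v_0$.
- In the $j$-th block after $\triangleright$, if its letter is 0 or 1, the guess and the first spare agree with $u$ up to the end of the block and then have the constant value $x+1+\langle y,j\rangle$.
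- The first spare of the $\triangleleft$-block is $u$, and every second spare is empty.

When the strategy reads a value $i\ne0$ at the exit position of the current letter, it exits with the corresponding side function or with $v_i$. On $v_0$ it makes one late change.

All these records are well-formed. In a complete challenge the mode is 1 and all letters of $w$ have weight 1. Since $m\notin Z_x$, we have $w\notin L_{m,\beta}$, so this weighting belongs to $K_{m,\beta}$. Each $v_i$ has an almost correct guess, which is either in the reserve or repeated as a consistent spare. The anchor is correct on $v_0$. So (D1) to (D4) hold.

*Proof of the second assertion.* Let $m\not\preceq n$.

*Assumption.* Some $T$ $I_n$-identifies each finite subclass of $U_m$ with respect to a suitable hypothesis space.

For $m\notin Z_x$, let $A(x,y)=1$ iff $T$ changes its mind along $u$ at position 7 of the block assigned to the second 1. In all other cases let $A(x,y)=0$. The inputs involved are initial segments of a side function, so $A$ is recursive. Take $x$ from Lemma 1.2.

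On $z_x$, the strategy $T$ converges after producing, say, $q$ different hypotheses. Choose $q+1$ branches $(x,y)$ which start after the time of convergence. Let $V$ consist of $z_x$ and these branches. Let $\psi$ be a hypothesis space in which $T$ identifies $V$.

Each of the $q$ hypotheses is almost equal to at most one constant function. So for one of the chosen branches, none of them is almost equal to $a^\infty$ for a fresh number $a$ of that branch. Fix this branch.

Apply Lemma 3 to each triple of side functions and to $v_1,v_2,v_3$. It follows that on every $v_i$ the strategy $T$ performs the complete challenge $\triangleright w\triangleleft$, starting in block $s$. Its answer is $\beta=A(x,y)$, and $w$ refutes $\beta$ for $n$. Its reserve consists of hypotheses produced on $z_x$. Its shield is the final hypothesis on $z_x$, and hence total.

The $v_i$ agree before the exit, so the spares, the weights and the mode are the same for all of them. The functions $v_0$ and $v_1$ also agree at the exit. So one of them needs a late change, and by (D2) the mode is not 0.

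No hypothesis is almost correct for two of the functions $v_1,\dots,v_N$. Two cases remain.

*Case (i). The mode is 1.* No member of the reserve is almost correct for any of the $|w|$ functions $v_i$ with fresh $a_i$. By (D4), the blocks of $w$ contain at least $|w|$ consistent spares. By (D3) and Lemma 2.2 they contain fewer than $|w|$.

*Case (ii). The mode is 2.* By (D4), the blocks of $w$ contain at least $N=x+1+|w|$ consistent spares. By (D3) they contain at most $x+|w|$.

Both cases are contradictory, so the assumption is false. □

Theorems 1, 3 and 4 together give the hierarchy for the numbering $\tau$.

**Corollary 1** *For $J\in\{J^*,J^1,J^2,\dots\}$ and all $m,n$,*
$$m\preceq n\iff I_m\subseteq I_n\iff\mathrm{suit}_\tau(J,I_m)\subseteq\mathrm{suit}_\tau(J,I_n).$$

# 6 Comparison of the Criteria: General Hypothesis Spaces

## 6.1 Finite Classes

A free choice of hypothesis spaces does not change our hierarchy if all finite cores are admitted.

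**Theorem 5**

1. *If $m\preceq n$, then $\mathrm{suit}(J^*,I_m)\subseteq\mathrm{suit}(J^*,I_n)$.*
2. *If $m\not\preceq n$, then $\mathrm{suit}_\tau(J^*,I_m)\setminus\mathrm{suit}(J^*,I_n)\ne\emptyset$.*

*Proof. ad 1.* Apply Theorem 3 to each $S_b$. The resulting strategy is computed from $S_b$ alone, without knowledge of the hypothesis space.

*ad 2.* Let $B$ be the set of all descriptions of finite subclasses of $U_m$. Since $U_m\in I_m$, we have $B\in\mathrm{suit}_\tau(J^*,I_m)$. Suppose $T$ witnesses $B\in\mathrm{suit}(J^*,I_n)$.

Let $f_0,f_1,\dots$ be an effective list of $U_m$. Let $Q(b,j)$ state that $T_b$ $I_n$-identifies $\{f_i\mid i<j\}$ with respect to some hypothesis space. By Proposition 1, $Q$ is $\Sigma_3$. Proposition 2 gives a $b$ with
$$\mathcal R_b=\{f_j\mid Q(b,j)\}.$$
By Theorem 4 there is a least $j$ for which $Q(b,j+1)$ fails. Then $\mathcal R_b=\{f_0,\dots,f_j\}$. So $b\in B$, but $T_b$ does not identify $\mathcal R_b$ in any hypothesis space. This is a contradiction. □

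## 6.2 Classes of Bounded Size

None of these separations can be witnessed by cores of bounded size.

**Theorem 6** *$\mathrm{suit}(J^k,I_m)=\mathrm{suit}(J^k,I_n)$ for all $k\ge1$ and all $m,n$.*

*Proof.* Let $S_b$ $I_m$-identify $\mathcal R_b=\{f_1,\dots,f_k\}$, where repetitions are allowed. We modify the construction of Theorem 3 as follows.

- $T$ starts no searches and always answers 0. Spares which pass the tests on $\rho$ always follow Plan (iv).
- In free blocks, $T$ copies new indices only at position 4.
- If the $j$-th working block is free and $j\le k$, then $T$ issues $f_j$ at position 5. It then renews, with the probe cut off at the end of this block.
- If working block $k+1$ is free, $T$ renews there too. From this block on, probes are unrestricted.

Only $\psi'$ depends on the functions $f_j$. The strategy $T$ is still computed from $S_b$.

As before, on each $f\in\mathcal R_b$ the record exists, is well-formed and meets (D1) to (D3). If a challenge starts after at most $k$ free blocks, the shield has finite domain. If it starts later, $f$ itself is in the reserve, and the mode is 0 or 1. In both cases (D4) holds. This proves one inclusion, and the other follows by symmetry. □

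# 7 Summary

**Theorem 7** *For a binary relation $\preceq$ on $\mathbb N$ the following are equivalent.*

1. *$\preceq$ is a $\Sigma_4$ preorder.*
2. *There is a recursive sequence $(I_n)$ of regular criteria such that $m\preceq n$ iff $I_m\subseteq I_n$.*
3. *There is a recursive sequence $(I_n)$ of regular criteria such that $m\preceq n$ iff $\mathrm{suit}_\tau(J^1,I_m)\subseteq\mathrm{suit}_\tau(J^1,I_n)$.*

*If these statements hold, one sequence satisfies 2 and 3 and has the following further properties for all $m,n$ and $k\ge1$:*

- *$\mathrm{EX}_0\subseteq I_n\subseteq\mathrm{EX}$;*
- *$m\preceq n$ iff $\mathrm{suit}(J^*,I_m)\subseteq\mathrm{suit}(J^*,I_n)$;*
- *$\mathrm{suit}(J^k,I_m)=\mathrm{suit}(J^k,I_n)$.*

*Proof.* Statements 2 and 3 are equivalent by Theorem 1, and they imply 1 by Theorem 2. Given 1, take the criteria of Definition 5 and apply Corollary 1 and Theorems 5 and 6. □

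**Corollary 2**

1. *Inclusion and equality of regular criteria are $\Sigma_4$-complete.*
2. *If a recursively axiomatized theory proves only true arithmetical sentences, then it fails to prove some valid inclusion, and also some valid non-inclusion, between regular criteria.*
3. *Every countable partial order embeds into the regular criteria between $\mathrm{EX}_0$ and EX.*

*Proof. ad 1.* Let $X$ be $\Sigma_4$-complete. Besides the reflexive pairs, let $2e+1\preceq2e$ for all $e$, and let $2e\preceq2e+1$ iff $e\in X$. This is a $\Sigma_4$ preorder. By Theorem 7, $e\in X$ iff $I_{2e}\subseteq I_{2e+1}$, which holds iff $I_{2e}=I_{2e+1}$. Theorem 2 gives the upper bound.

*ad 2.* By 1, neither the valid inclusions nor the valid non-inclusions are recursively enumerable.

*ad 3.* There is a recursive partial order into which every countable partial order embeds [Mo38]. Apply Theorem 7 to it. □

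The criteria $I_n$ are built for the proof. They use the exact times of mind changes, and Theorem 4 uses a partial strategy, as the model of [Zi01] permits. Theorem 7 makes no statement about the third model of [Zi01], in which $\varphi^b$ itself is the hypothesis space. Its upper bound does not cover class-preserving or behaviourally correct identification, since these are not regular criteria in our sense.
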